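# Camp-Private Bipartite Consensus over Signed Networks: A Toughness Criterion and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bipartite consensus, the limit of an agent's state shows which of two camps it belongs to. We determine on which networks this information can be protected. The network has $N$ agents and is connected, undirected and structurally balanced. Its unsigned graph $G$ is public, each edge sign is known to its two ends, the agents share no secret keys, and an eavesdropper reads every message. The messages must be purely $\epsilon$-differentially private with respect to one agent changing camp. Let $\theta$ be the smaller of the minimum degree plus one and the toughness of the square $G^2$, and suppose that no agent is adjacent to all the others. Then, for large $N$, the least $\epsilon$ that permits bipartite consensus with probability $1-1/N$ is of order $(\ln N)/\theta$ whenever $\theta\le\ln N$. It tends to zero if and only if $\theta/\ln N\to\infty$. The lower bounds cover all nonlinear, interactive, infinite-horizon protocols. The upper bound comes from a finite-time algorithm that also protects the initial states. On Erdős–Rényi graphs with edge probability $\lambda(\ln N)/N$, $\lambda>1$, the optimal success probability passes from zero to one at $\epsilon=2\operatorname{arcosh}(\lambda/(\lambda-1))$.

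## I. Introduction

Signed graphs model networks in which some agents cooperate and others compete. When such a graph is structurally balanced, the agents form two camps, and a distributed controller can drive the camps to opposite values. This is bipartite consensus [1].

Differential privacy [2] was brought to consensus in [3], [4] and to bipartite consensus in [5], [6]. Wang, Ke and Zhang [7] pointed out that decaying privacy noise can expose the state trajectory. They obtained bipartite consensus with noise whose variance grows. The formal guarantees in these works concern initial states, and the recent extension [8] concerns initial histories.

A signed network has a further secret. In ordinary consensus all agents end at the same value, whereas in bipartite consensus the end of a trajectory tells which side the agent is on. In a social network this may be the most sensitive fact about a person. Growing noise does not hide it: a weighted average of the messages in [7] reveals both camps (Proposition 2.1). We therefore ask whether any protocol can bring every agent to its own side without telling the eavesdropper who is on which side.

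The difficulty is that agents know only relative signs. No agent can publish a noisy version of its camp until the network has agreed on which camp is called positive, and that agreement is the very problem to be solved.

We answer the question in terms of one graph parameter,
$$\theta(G)=\min\{d_{\min}+1,\ \tau(G^2)\},$$
where $\tau$ is Chvátal's toughness [9]. All results assume a public unsigned topology, no shared secret keys, and pure differential privacy.

- For every connected graph we give a camp-private algorithm. For fixed $\epsilon$, it fails with probability at most $3Ne^{-c(\epsilon)\theta}$, where $c(\epsilon)>0$. For bounded initial states and fixed privacy levels, its target value is unbiased with variance $O(1/N)$. A polynomial-time version loses a factor of order $\ln(e\theta)$ in the exponent and a factor of order $N$ in front.
- If no agent is adjacent to all the others, every camp-private protocol fails with probability at least $e^{-C(\epsilon)\theta}$. On such graphs, reliability $1-1/N$ is therefore compatible with bounded $\epsilon$ exactly when $\theta=\Omega(\ln N)$, and with vanishing $\epsilon$ exactly when $\theta/\ln N\to\infty$.
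- On Erdős–Rényi graphs of logarithmic degree we find the exact threshold over all protocols.

The closest work outside control concerns private community detection, under edge privacy in censored block models [10] and node privacy in stochastic block models [11]. There the communities are the published output. Here they are the secret, and each agent needs only its own side. Computing individual outputs from a private public record is the billboard idea of [12]. Protecting a whole transcript against a change that several agents can see is also the requirement in local node privacy [13], where the edges themselves are secret. We know of no earlier characterization of camp privacy in bipartite consensus. The tools we borrow are credited where they are used.

Section II sets up the model, and Section III contains the algorithm and the bounds. Section IV works out examples, and Section V concludes.

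*Notation.* $D(\cdot\|\cdot)$ is relative entropy, $\mathrm{Lap}(0,b)$ is the centered Laplace law with scale $b$, and $\operatorname{sgn}0=1$. For $s\in\{\pm1\}^N$ and a set $W$ of indices, $s_W$ is the restriction of $s$ to $W$, and $s^W$ is $s$ with the coordinates in $W$ flipped. We often use the Chernoff bound for independent signs $e_1,\dots,e_n$ with means at least $r>0$:
$$\mathbb P\{e_1+\dots+e_n\le0\}\le(1-r^2)^{n/2}.\tag{1}$$

## II. Preliminaries and Problem Formulation

### A. Graph theory

Let $G=(V,E)$ be a connected undirected graph on $N\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$, degree $d_i$, and closed neighborhood $\mathcal N[i]=\mathcal N_i\cup\{i\}$. Put $d_{\min}=\min_i d_i$. Agent $i$ is *dominating* if $\mathcal N[i]=V$.

The network is structurally balanced, so its edge signs are $\sigma_{ij}=s_is_j$ for a camp vector $s\in\{\pm1\}^N$. We set $\sigma_{ii}=1$. All $2^N$ camp vectors are allowed, and $s$ and $-s$ describe the same network.

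**Definition 2.1 (Toughness of the square).** The graph $G^2$ joins distinct agents at distance at most two in $G$. Write $\operatorname{comp}$ for the number of connected components. Then
$$\tau(G^2)=\min\left\{\frac{|S|}{\operatorname{comp}(G^2-S)}:\ S\subset V,\ \operatorname{comp}(G^2-S)\ge2\right\},$$
with $\tau(G^2)=\infty$ if $G^2$ is complete. We put $\theta=\min\{d_{\min}+1,\tau(G^2)\}$.

**Lemma 2.1 ([9]).** If $G$ is $r$-connected, then $\theta\ge r$. In particular, $\theta\ge1$.

*Proof:* Suppose that $G^2-S$ is disconnected. The outside $G$-neighbors of any one component lie in $S$ and separate $G$, so there are at least $r$ of them. No agent is $G$-adjacent to two components, since these would then be joined in $G^2$. Hence $|S|\ge r\operatorname{comp}(G^2-S)$. Also $d_{\min}\ge r$. ∎

### B. Problem formulation

As in [7], the agents obey
$$x_i(k+1)=x_i(k)+u_i(k).\tag{2}$$
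The graph $G$ and any unsigned edge weights are public. Agent $i$ knows $x_i(0)$, its local signs $\sigma_i=(\sigma_{ij})_{j\in\mathcal N_i}$, and a private random seed $R_i$. The seeds are independent. Note that agent $i$ can compute $s_us_v=\sigma_{iu}\sigma_{iv}$ for all $u,v\in\mathcal N[i]$.

In a *protocol*, each control input and each message to a neighbor is an arbitrary measurable function of the agent's data, the messages it has received, and public random coins. The *transcript* $T$ consists of the public coins and all messages over the infinite horizon. The eavesdropper sees $T$. We write $\mathbb P_s$ for probabilities under the camp vector $s$.

**Definition 2.2 (Success).** A run *succeeds* if there is $x^\star\ne0$ such that $x_i(k)\to s_ix^\star$ for every $i$.

The condition $x^\star\neq0$ excludes the trivial protocol that moves every state to zero.

### C. Differential privacy

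**Definition 2.3 (Camp privacy).** Let $\epsilon>0$. A protocol is *$\epsilon$-camp-private* if
$$\mathbb P_s\{T\in\mathcal O\}\le e^\epsilon\,\mathbb P_{s^{\{v\}}}\{T\in\mathcal O\}$$
for every $x(0)$, $s$, $v\in V$ and measurable $\mathcal O$.

Privacy of the initial states has its usual meaning [4], [7]. The same inequality holds, with a level $\epsilon_0$, when $s$ is fixed and one initial state changes by at most $\delta$.

**Definition 2.4 (Optimal performance).** Let $f(G,\epsilon)$ be the infimum, over $\epsilon$-camp-private protocols, of the worst-case failure probability over $s$ and $x(0)$. Put
$$\epsilon^\star(G)=\inf\{\epsilon>0:\ f(G,\epsilon)\le1/N\}.$$

**Remark 2.1.** If $v$ is dominating, the rule $x_i(k)=\sigma_{iv}$ for $k\ge1$ succeeds without any message. Thus $f(G,\epsilon)=0$, and lower bounds must exclude these graphs.

The algorithm of [7] broadcasts $y_i(k)=x_i(k)+\omega_i(k)$ with independent $\omega_i(k)\sim\mathrm{Lap}(0,b(k))$. Its positive step-sizes satisfy $\alpha(k)\to0$, $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha^2(k)b^2(k)<\infty$. By [7, Theorem 3.2] and its proof, $x_i(k)\to s_ix^\star$ in mean square, where $x^\star$ is a constant plus a nontrivial linear series in the noises. In particular, $x^\star\ne0$ almost surely.

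**Proposition 2.1.** For all such $\alpha(k)$ and $b(k)$, the eavesdropper recovers the two camps with probability tending to one. The algorithm is not $\epsilon$-camp-private for any finite $\epsilon$.

*Proof:* Let $Y_i(k)=\sum_{l\le k}\alpha(l)y_i(l)/\sum_{l\le k}\alpha(l)$. The noise in the numerator has bounded variance, and the denominator diverges. By the Toeplitz lemma, $Y_i(k)\to s_ix^\star$ in mean square. Hence $\operatorname{sgn}(Y_i(k)Y_j(k))\to s_is_j$ in probability, which contradicts Definition 2.3. ∎

**Problems of interest:**

- On which graphs is camp-private bipartite consensus possible?
- What is the best trade-off between reliability and privacy level?
- Can one algorithm protect both the camps and the initial states, with an accurate consensus value?

## III. Main Result

### A. Algorithm

The algorithm divides the agents into groups, each with its own secret sign convention. It aligns these conventions using noisy reports, and each agent then finds its side by a local vote. The design must support many reports between groups while involving each individual camp in only boundedly many.

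**Groups.** Fix an integer $q\ge1$ with $2q-1\le d_{\min}+1$. Choose a maximal family of disjoint sets $C_1,\dots,C_m$ of size $q$, where each $C_h$ lies in $\mathcal N[\ell_h]$ for some *leader* $\ell_h$. Let $C=\bigcup_hC_h$. Maximality gives
$$|\mathcal N[i]\setminus C|\le q-1,\qquad|\mathcal N[i]\cap C|\ge q\qquad(i\in V).\tag{3}$$
So an agent outside $C$ has at least $q$ neighbors in $C$, and an agent in $C$ has fewer than $q$ neighbors outside $C$. By Hall's theorem there is an injection $\pi:V\setminus C\to C$ with $\pi(v)\in\mathcal N_v$. The *groups* $C_h\cup\pi^{-1}(C_h)$ partition $V$. Let $h(v)$ be the index of the group containing $v$.

**Trees.** Let $\Gamma$ be the multigraph on $\{1,\dots,m\}$ with one edge between $h(u)$ and $h(v)$ for each edge $uv$ of $G^2$ with $h(u)\ne h(v)$. This edge *uses* the agents $u$ and $v$. The *load* of an agent in a list of trees is the number of their edges that use it, counted with multiplicity.

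The next lemma is in the spirit of Win's theorem on bounded-degree trees in tough graphs [14]. Its rounding step is the argument of Király, Lau and Singh [15].

**Lemma 3.1.** If $q=\lceil\theta/2\rceil$, then $\Gamma$ has $q$ spanning trees, not necessarily distinct, in which every agent has total load at most $7$.

*Proof:* This $q$ satisfies $2q-1\le d_{\min}+1$ and $q\le\theta\le\tau(G^2)$. We may assume $m\ge2$.

**Step 1: deleting agents.** For $S\subset V$, remove from $\Gamma$ the edges that use an agent of $S$, and call the result $\Gamma_S$. At most $|S|/q$ components of $\Gamma_S$ have all their agents in $S$. Agents outside $S$ in different components of $\Gamma_S$ lie in different components of $G^2-S$. Therefore
$$\operatorname{comp}(\Gamma_S)-1\le\frac{|S|}q+\frac{|S|}{\tau(G^2)}\le\frac{2|S|}q.\tag{4}$$

**Step 2: a fractional solution.** Let $w$ be a probability vector on $V$. Give the edge using $u,v$ the cost $\max\{w_u,w_v\}$. By Kruskal's algorithm and (4), a cheapest spanning tree costs
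$$\int_0^\infty\big(\operatorname{comp}(\Gamma_{\{w>t\}})-1\big)\,dt\le\frac2q\int_0^\infty|\{w>t\}|\,dt=\frac2q.$$
This tree has $\sum_vw_v\,\mathrm{load}(v)\le4/q$. By the minimax theorem, some random spanning tree gives every agent expected load at most $4/q$.

Let $P$ be the base polytope of the direct sum of $q$ copies of the graphic matroid of $\Gamma$. Its vertices are the lists of $q$ spanning trees. We have shown that $P$ contains a point at which all loads are at most $4$.

**Step 3: rounding.** Suppose that the current point of $P$ has $n>0$ fractional coordinates. By the standard uncrossing property of matroid polytopes, its tight rank constraints are spanned by those of a chain of sets. Each successive difference in the chain has integer total weight, so it contains either no fractional coordinate or at least two. The tight constraints thus impose at most $n/2$ linear conditions on a perturbation of the fractional coordinates.

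At most $2n/5$ agents are used by five or more fractional coordinates. Since $n/2+2n/5<n$, some nonzero perturbation preserves both the tight constraints and the loads of these agents. Follow it to a face of lower dimension, and repeat until a vertex is reached.

An agent's load changes only after at most four fractional coordinates use it. It therefore grows by less than $4$, and its final value is an integer below $8$. ∎

**Algorithm 1.** Use the groups and trees of Lemma 3.1, and put
$$\rho=\tanh(\epsilon/62),\qquad b=\delta/\epsilon_0.$$
For each $h$, leader $\ell_h$ draws an independent secret uniform sign $\xi_h$. Define the convention $c_h=\xi_hs_{\ell_h}$. For $v\in C_h$ the leader knows $c_hs_v=\xi_h\sigma_{\ell_hv}$.

To *report* a sign is to broadcast its product with a fresh independent random sign of mean $\rho$. This is randomized response [16]. A *probe* of agent $v$ is formed as follows.

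- If $v\in C_h$, it is a report of $c_hs_v$ by $\ell_h$.
- If $v\notin C$, it is the product of a report of $c_{h(v)}s_{\pi(v)}$ by $\ell_{h(v)}$ and a report of $s_{\pi(v)}s_v$ by $v$.

A probe thus equals $c_{h(v)}s_v$ times a noise sign. The mean $\rho_v$ of that sign is $\rho$ in the first case and $\rho^2$ in the second.

**Information transmission.** At time $0$ the following messages are produced.

1. For each edge $e$ of each tree, using agents $u$ and $v$, fresh probes of $u$ and $v$ are made. An agent $i$ with $u,v\in\mathcal N[i]$ reports $s_us_v$. Let $J_e$ be the product of these three signs.
2. One further probe $P_v$ is made of every agent $v$.
3. Each agent broadcasts $y_v=x_v(0)+\omega_v$, with independent $\omega_v\sim\mathrm{Lap}(0,b)$.

The messages are forwarded until everyone has them, which takes $\operatorname{diam}(G)$ rounds.

**State update.** With a common tie-breaking rule, all agents compute
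$$\hat c\in\arg\max\Big\{\sum_{e=uv}J_e\,z_{h(u)}z_{h(v)}:\ z\in\{\pm1\}^m,\ z_1=1\Big\}\tag{5}$$
and set $\hat s_v=\hat c_{h(v)}P_v$. Agent $i$ then moves to, and stays at,
$$x_i=o_i\cdot\frac1N\sum_{v\in V}\frac{\hat s_vy_v}{\rho_v},\qquad o_i=\operatorname{sgn}\sum_{v\in\mathcal N[i]\cap C}\sigma_{iv}\hat s_v.\tag{6}$$
Neither $o_i$ nor the new state is transmitted.

### B. Convergence analysis

**Theorem 3.1.** For every connected $G$, every $s$ and every $x(0)$, there is an almost surely nonzero random variable $x^\star$ with
$$\mathbb Ex^\star=\frac1N\sum_is_ix_i(0),\qquad\operatorname{Var}x^\star\le\frac{\|x(0)\|^2/N+2b^2}{\rho^4N},$$
such that Algorithm 1 gives $x_i(k)=s_ix^\star$ for all $i$ and all $k>\operatorname{diam}(G)$, except with probability at most
$$3N(1-\rho^{10})^{\theta/4}.\tag{7}$$

*Proof:* Each $J_e$ is a product of at most five reports. It equals $c_{h(u)}c_{h(v)}$ times a noise sign of mean at least $\rho^5$, and these noise signs are independent. Put $\gamma=(1-\rho^{10})^{1/2}$.

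For a nonempty $A\subset\{2,\dots,m\}$, let $\partial_jA$ be the set of edges of tree $j$ that leave $A$. If $\hat c$ differs from $c_1c$ exactly on $A$, then the noise signs on $\partial_1A,\dots,\partial_qA$ have a nonpositive sum. By (1) and Hölder's inequality,
$$\mathbb P\{\hat c\ne c_1c\}\le\sum_A\prod_{j=1}^q\gamma^{|\partial_jA|}\le\prod_{j=1}^q\Big(\sum_A\gamma^{q|\partial_jA|}\Big)^{1/q}=(1+\gamma^q)^{m-1}-1.$$
The equality holds because $A\mapsto\partial_jA$ is a bijection onto the nonempty edge sets of tree $j$.

Write $P_v=c_{h(v)}s_ve_v$. By (1) and (3), all the sums $\sum_{v\in\mathcal N[i]\cap C}e_v$ are positive, except with probability at most $N\gamma^q$.

When both good events occur, $\hat s_v=c_1s_ve_v$ and $o_i=c_1s_i$. Then (6) equals $s_ix^\star$, where we define, on the whole probability space,
$$x^\star=\frac1N\sum_v\frac{s_ve_vy_v}{\rho_v}.$$
The summands are independent, with means $s_vx_v(0)$ and second moments $(x_v(0)^2+2b^2)/\rho_v^2$. This gives the stated moments. Moreover, $x^\star$ has a density.

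If $N\gamma^q\le1$, the two failure probabilities add up to at most $3N\gamma^q$. Otherwise this bound is trivial. Since $q\ge\theta/2$, we obtain (7). ∎

Solving (5) directly takes exponential time, and the design used the value of $\theta$. Both requirements can be removed. The proof uses the semidefinite certificate of [17].

**Theorem 3.2.** Algorithm 1 has a variant whose design and decoding take time polynomial in $N$. Theorem 3.1 holds for it with (7) replaced by
$$2N^2\exp\Big(-\frac{\rho^{10}\theta}{128\ln(e\theta)}\Big).$$

*Proof:* For each $q$ with $2q-1\le d_{\min}+1$, build the groups and test by linear programming whether $P$ has a point with all loads at most $4$. Use the largest $q$ that passes. The proof of Lemma 3.1 shows that $q\ge\lceil\theta/2\rceil$, and its rounding takes polynomial time [15]. We may assume $q\ge3$, since otherwise the claimed bound exceeds one.

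If $m\ge2$, consider the multigraph formed by the $q$ trees. It has $q(m-1)$ edges and at most $\binom{q(m-1)}{m-1}\le(eq)^{m-1}$ spanning trees. Repeatedly delete an edge whose current effective resistance exceeds $R=2\ln(eq)/q$.

At most $m-1$ deleted edges are bridges, and deleting a bridge leaves the number of maximal forests unchanged. By Kirchhoff's formula, every other deletion multiplies that number by at most $e^{-R}$. Hence at most $(m-1)(1+q/2)<q(m-1)$ edges are deleted. Some remaining component $\Gamma'$ therefore has an edge, and all its edges have effective resistance at most $R$.

Let $L=\sum_eL_e$ be the Laplacian of $\Gamma'$, and let $\eta_e$ be the noise sign in $J_e$. On $\mathbf 1^\perp$, the matrices $A_e=L^{-1/2}L_eL^{-1/2}$ sum to $I$ and have norms at most $R$.

The matrix Hoeffding inequality [18, Theorem 1.3] states that independent centered symmetric $d\times d$ matrices with $X_e^2\preceq B_e^2$, for fixed symmetric $B_e$, satisfy
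$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_eX_e\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2}{8\|\sum_eB_e^2\|}\Big).$$
Take $X_e=(\mathbb E\eta_e-\eta_e)A_e$, $B_e=2A_e$ and $t=\rho^5$. Then $M=\sum_e\eta_eL_e$ is positive definite on $\mathbf 1^\perp$, except with probability at most $N\exp(-\rho^{10}/(32R))$.

On $\Gamma'$, maximize $\sum_eJ_eY_{h(u)h(v)}$ over $Y\succeq0$ with unit diagonal. The value at $cc^T$ exceeds the value at $Y$ by $\frac12\langle M,\operatorname{diag}(c)Y\operatorname{diag}(c)\rangle$. So on the good event $cc^T$ is the unique solution, and the relative conventions on $\Gamma'$ are recovered.

Contract $\Gamma'$, adjust the signs $J_e$ accordingly, and keep a spanning tree of each contracted tree. Repeat until one node remains. There are fewer than $N$ stages, and their graphs do not depend on the reports. A union bound over the stages and the final votes proves the claim, since $q/\ln(eq)\ge\theta/(2\ln(e\theta))$. ∎

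### C. Privacy analysis

**Theorem 3.3.** Algorithm 1 and its polynomial-time variant are $\epsilon$-camp-private, and $\epsilon_0$-differentially private for the initial states.

*Proof:* The vector $c$ is uniform whatever $s$ is, so it suffices to prove camp privacy conditionally on $c$. The reports are then independent. Flipping the input of one report changes its probabilities by a factor of at most $(1+\rho)/(1-\rho)=e^{\epsilon/31}$.

Every agent is probed at most $8$ times. The sign $s_v$ thus occurs in at most $8$ reports from probes of $v$, at most $16$ from probes of an agent matched to $v$ by $\pi$, and at most $7$ tree-edge reports. The total is at most $31$.

The $y_v$ do not depend on $s$, and the reports do not depend on $x(0)$. Privacy of the initial states is therefore that of the Laplace mechanism [2]. Forwarding is post-processing. ∎

**Remark 3.1.** The same proof protects $s_v$ against an eavesdropper who colludes with any honest-but-curious agents outside $\mathcal N[v]$. Given $c$, none of their data or reports involves $s_v$.

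### D. Limits for all protocols

Put $p=1/(1+e^\epsilon)$, $\kappa=\epsilon\tanh(\epsilon/2)$, and
$$\beta_n=\mathbb P\{\mathrm{Bin}(n,p)>n/2\}+\tfrac12\mathbb P\{\mathrm{Bin}(n,p)=n/2\}.$$
Call a positive law on a discrete cube *smooth* if flipping one coordinate changes it by a factor of at most $e^\epsilon$. Marginals and conditionals of smooth laws are smooth.

The first lemma adapts the description of private transcripts in [19] to agents whose inputs overlap.

**Lemma 3.2.** Fix $x(0)$ and an $\epsilon$-camp-private protocol. Its success probability, averaged over uniform $s$, is at most an average of quantities $\mu\{g_1=\dots=g_N\}$, where:

1. $\mu$ is a smooth law on $\{\pm1\}^N$;
2. $\mu(s)=\prod_iF_i(s_{\mathcal N[i]})$, with each $F_i$ positive and even;
3. each $g_i$ is an odd $\{\pm1\}$-valued function of $s_{\mathcal N[i]}$.

*Proof:* Let $\mathbb Q$ be the law of a run in which each agent receives an independent uniform vector $\sigma_i$, whether or not these vectors are consistent. Then $\mathbb P_s$ is $\mathbb Q$ conditioned on $\sigma_i=\sigma_i(s)$ for all $i$.

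Under $\mathbb Q$, the pairs $(\sigma_i,R_i)$ are conditionally independent given $T$. Indeed, each message is a function of the earlier transcript and of one pair, so revealing it preserves conditional independence. Martingale convergence extends this to the infinite transcript. Hence the density of $T$ under $\mathbb P_s$, relative to $\mathbb Q$, is
$$\prod_i2^{d_i}\,\mathbb Q\{\sigma_i=\sigma_i(s)\mid T\}.$$
Let $\mu$ be the posterior law of $s$ given $T$. Camp privacy gives property 1 almost surely. Property 2 follows because $\sigma_i(s)$ is an even function of $s_{\mathcal N[i]}$.

Let $o_i=\operatorname{sgn}\limsup_kx_i(k)$, which is a function of $(T,\sigma_i,R_i)$. Given $(T,s)$, the $o_i$ are independent, and the law of $o_i$ depends only on $T$ and $\sigma_i(s)$. For each $i$ and each possible local sign vector $\sigma$, draw $\tilde o_i(\sigma)$ independently from the corresponding law. These draws are independent of $s$ given $T$, and $(\tilde o_i(\sigma_i(s)))_i$ has the conditional law of $(o_i)_i$.

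Put $g_i(s)=s_i\tilde o_i(\sigma_i(s))$, which has property 3. Success forces all the products $s_io_i$ to be equal, and the lemma follows. ∎

The second lemma uses the reduction to randomized response from [20].

**Lemma 3.3.** Let $\nu,\nu'$ be smooth laws on $\{\pm1\}^n$. Then $D(\nu\|\nu')\le n\kappa$. Moreover, under $\nu$, every odd $\{\pm1\}$-valued function takes each value with probability at least $\beta_n$.

*Proof:* Given the earlier coordinates, let the next one equal $+1$ with probability $r$ under $\nu$ and $r'$ under $\nu'$. Both lie in $[p,1-p]$. Hence
$$w_+=\frac{(1-p)r-pr'}{1-2p},\qquad w_-=\frac{(1-p)r'-pr}{1-2p}$$
lie in $[0,1]$. They satisfy $(1-p)w_++pw_-=r$ and $pw_++(1-p)w_-=r'$.

Read a fresh input sign and output $+1$ with probability $w_+$ or $w_-$, according to that sign. This single procedure turns $n$ independent signs of mean $1-2p$ into a sample of $\nu$, and $n$ independent signs of mean $2p-1$ into a sample of $\nu'$. Data processing gives $D(\nu\|\nu')\le n\kappa$.

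Now let $\nu'$ be the image of $\nu$ under negation. An odd function $g$ tests $\nu$ against $\nu'$ with both error probabilities equal to $\nu\{g=-1\}$. It cannot beat the majority test on the input signs, whose error is $\beta_n$. The same applies to $-g$. ∎

**Theorem 3.4.** If $\operatorname{diam}(G)\ge3$, then
$$f(G,\epsilon)\ge\tfrac1{16}\exp\big(-8\theta\,\epsilon\tanh(\epsilon/2)\big).\tag{8}$$
If $\operatorname{diam}(G)=2$ and no agent is dominating, then
$$f(G,\epsilon)\ge e^{-\epsilon\theta}/(\theta+1).\tag{9}$$

*Proof:* Take $\mu$ and $g_i$ as in Lemma 3.2. Call $s$ *good* if all the $g_i(s)$ have a common value $g(s)$, and let $\mathcal B$ be the set of the other vectors. It suffices to bound $\mu(\mathcal B)$ from below. If $s$ and $s^W$ are both good, then
$$g(s^W)=\begin{cases}g(s)&\text{if }W\cap\mathcal N[j]=\emptyset\text{ for some }j,\\-g(s)&\text{if }W\supset\mathcal N[i]\text{ for some }i.\end{cases}\tag{10}$$
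We look for a few flips of the first kind that combine into one of the second kind, and that change $\mu$ little. Let $\mu^W$ be the law of $s^W$. Since flipping is an involution, we may put $\Delta(W)=D(\mu\|\mu^W)=D(\mu^W\|\mu)$.

**Step 1: the cost of a flip.** For disjoint $K$ and $B$,
$$\Delta(K\cup B)\le\Delta(K)+|B|\kappa.\tag{11}$$
To see this, apply the chain rule with the coordinates in $B$ last. On $V\setminus B$, the laws $\mu^{K\cup B}$ and $\mu^K$ have the same marginal, so the marginal term is at most $\Delta(K)$. The conditional laws on $B$ are smooth, so Lemma 3.3 bounds the other term.

**Step 2: a cheap set containing a neighborhood.** We find agents $i,j$ and disjoint sets $K,B$ with
$$\mathcal N[i]\subset K\cup B,\qquad\mathcal N[j]\cap K=\emptyset,\qquad\Delta(K)+|B|\kappa\le2\theta\kappa.\tag{12}$$
If $\theta=d_{\min}+1$, take $i$ of minimum degree, $K=\emptyset$ and $B=\mathcal N[i]$.

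Otherwise choose $S$ such that $G^2-S$ has components $K_1,\dots,K_r$, with $r\ge2$ and $|S|=\theta r$. Each closed neighborhood is a clique of $G^2$, so it meets at most one $K_l$. The factorization of $\mu$ therefore gives
$$\sum_{l=1}^r\ln\frac{\mu(s)}{\mu(s^{K_l})}=\ln\frac{\mu(s)}{\mu(s^{V\setminus S})}=\ln\frac{\mu(s)}{\mu(s^S)},$$
where the last equality holds because $\mu$ is even. Taking expectations and using (11) with $K=\emptyset$,
$$\sum_l\Delta(K_l)=\Delta(S)\le|S|\kappa.\tag{13}$$
Thus all the components, however large, share the privacy budget of $S$.

Pick $i_l\in K_l$ and let $B_l=\mathcal N[i_l]\cap S$. The $B_l$ are disjoint, because the $i_l$ are pairwise nonadjacent in $G^2$. Hence $\sum_l(\Delta(K_l)+|B_l|\kappa)\le2\theta r\kappa$. For some $l$, (12) holds with $K=K_l$, $B=B_l$, $i=i_l$, and $j$ in any other component.

**Step 3: diameter at least three.** Choose $u,w$ with $\mathcal N[u]\cap\mathcal N[w]=\emptyset$, and put
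$$W_0=\emptyset,\qquad W_1=K,\qquad W_2=K\cup(B\cap\mathcal N[u]),\qquad W_3=K\cup B.$$
The successive differences avoid $\mathcal N[j]$, $\mathcal N[w]$ and $\mathcal N[u]$, respectively, while $W_3\supset\mathcal N[i]$. By (10), the four vectors $s^{W_l}$ cannot all be good. Hence $\mu^{W_l}(\mathcal B)\ge1/4$ for some $l$. By (11), (12) and data processing,
$$2\theta\kappa\ge D(\mu^{W_l}\|\mu)\ge\tfrac14\ln\frac1{\mu(\mathcal B)}-\ln2.$$
This proves (8).

**Step 4: diameter two.** Here $\theta=d_{\min}+1$. Flip the $\theta$ members of a smallest closed neighborhood one at a time. As no agent is dominating, each single flip avoids some closed neighborhood. By (10), one of the $\theta+1$ vectors visited lies in $\mathcal B$. Each of them lies in $\mathcal B$ with probability at most $e^{\epsilon\theta}\mu(\mathcal B)$, by smoothness. This proves (9). ∎

**Remark 3.2.** These bounds hold at every fixed $x(0)$. They use only the signs of the limits, so no loss of accuracy in $x^\star$ can circumvent them.

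The next bound shows that the risks of distant agents accumulate.

**Theorem 3.5.** If $i_0,\dots,i_r$ have pairwise disjoint closed neighborhoods, then
$$1-f(G,\epsilon)\le\prod_{l=1}^r\big(1-\beta_{d_{i_l}+1}\big).$$

*Proof:* In Lemma 3.2, condition on the coordinates outside $\mathcal N[i_l]$. This fixes $g_{i_0},\dots,g_{i_{l-1}}$ and leaves a smooth law on $\mathcal N[i_l]$. By Lemma 3.3, $g_{i_l}\ne g_{i_0}$ with conditional probability at least $\beta_{d_{i_l}+1}$. Multiply over $l$. ∎

### E. Trade-off between reliability and privacy level

The upper and lower bounds combine into the main theorem.

**Theorem 3.6 (Toughness criterion).** There are universal constants $A_1,A_2>0$ with the following property. Let $G$ be connected, with $N\ge256$ agents and no dominating agent, and put $\Lambda=(\ln N)/\theta$.

1. If $\Lambda\ge1$, then $A_1\Lambda\le\epsilon^\star(G)\le A_2\Lambda$.
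2. If $\Lambda\le1$, then $\epsilon^\star(G)\le A_2\Lambda^{1/10}$. If also $\operatorname{diam}(G)\ge3$, then $\epsilon^\star(G)\ge A_1\Lambda^{1/2}$.
3. Along any sequence of such graphs with $N\to\infty$, $\epsilon^\star$ is bounded if and only if $\theta=\Omega(\ln N)$, and $\epsilon^\star\to0$ if and only if $\theta/\ln N\to\infty$.

*Proof:* Let $\varphi(\epsilon)=-\ln(1-\tanh^{10}(\epsilon/62))$. By Theorems 3.1 and 3.3, $f(G,\epsilon)\le1/N$ as soon as $\varphi(\epsilon)\ge12\Lambda$. Since $\varphi(\epsilon)$ is at least a constant times $\min\{\epsilon^{10},\epsilon\}$, both upper bounds follow.

Conversely, suppose that $f(G,\epsilon)\le1/N$. If $\operatorname{diam}(G)\ge3$, then (8) gives $8\theta\kappa\ge\ln(N/16)\ge\frac12\ln N$. As $\kappa\le\min\{\epsilon,\epsilon^2/2\}$, we get $\epsilon\ge\max\{\Lambda/16,\sqrt{\Lambda/8}\}$.

If $\operatorname{diam}(G)=2$, then (9) gives $\epsilon\ge\Lambda/2$ whenever $\theta+1\le\sqrt N$. That condition holds when $\Lambda\ge1$, and it holds eventually along any subsequence with $\theta=O(\ln N)$. These estimates give all three statements. ∎

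On random graphs we can also find the constant.

**Theorem 3.7 (Sharp threshold).** Fix $\lambda>1$ and $\epsilon>0$, and let $G$ be an Erdős–Rényi graph with edge probability $\lambda(\ln N)/N$. Put
$$\epsilon_c=2\operatorname{arcosh}\frac\lambda{\lambda-1}.$$
As $N\to\infty$, $f(G,\epsilon)\to1$ in probability if $\epsilon<\epsilon_c$, and $f(G,\epsilon)\to0$ in probability if $\epsilon>\epsilon_c$.

*Proof:* Below, "with high probability" means with probability tending to one. The graph is connected with high probability. Put $z=\operatorname{sech}(\epsilon/2)=2\sqrt{p(1-p)}$. Then $\lambda(1-z)$ increases with $\epsilon$ and equals $1$ at $\epsilon_c$.

**Case 1: $\epsilon<\epsilon_c$.** Fix a set $W$ of $\lfloor N/\ln^2N\rfloor$ agents, and let $d=\lfloor z\lambda\ln N\rfloor$. The number of agents of $W$ with exactly $d$ neighbors outside $W$ is binomial. By Stirling's formula its mean is $N^{\chi+o(1)}$, where
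$$\chi=1-\lambda(1-z)-\lambda z\ln z>0.$$
The edges inside $W$ are independent of these counts, and a given agent has a neighbor in $W$ with probability $o(1)$. So with high probability at least $N^{\chi-o(1)}$ agents have degree $d$.

With high probability all degrees are at most $\ln^2N$. A greedy choice then keeps $N^{\chi-o(1)}$ of these agents with pairwise disjoint closed neighborhoods. The central binomial term gives $\beta_{d+1}\ge N^{\lambda z\ln z-o(1)}$. By Theorem 3.5,
$$1-f(G,\epsilon)\le\exp\big(-N^{1-\lambda(1-z)-o(1)}\big)\to0.$$

**Case 2: $\epsilon>\epsilon_c$.** Choose $0<\epsilon'<\epsilon$ and $\eta\in(0,1)$ with
$$(1-\eta)\lambda\big(1-\operatorname{sech}(\epsilon'/2)\big)>1.\tag{14}$$
Using public coins, represent $G$ as the union of independent Erdős–Rényi graphs $G_1$ and $G_2$. Their edge probabilities are $\eta\lambda(\ln N)/N$ and some $p_2\ge(1-\eta)\lambda(\ln N)/N$.

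*Protocol.* The first $m=\lfloor N/\sqrt{\ln N}\rfloor$ agents are leaders, with secret conventions $c_h$ as before. A non-leader $v$ is *served* if it has at least two leaders as $G_1$-neighbors. In that case public coins choose a uniform ordered pair $(h(v),h'(v))$ of distinct such leaders. With high probability $(1-o(1))N$ agents are served. Given the served set, the pairs are independent and, by symmetry, uniform among all ordered pairs of distinct leaders.

Both leaders of $v$ report $s_v$ in their own conventions, each with noise mean $\rho_0=\tanh((\epsilon-\epsilon')/4)$. Let $J_v$ be the product of the two reports. Leader $h(v)$ makes one more report $P_v=c_{h(v)}s_ve_v$, with $\mathbb Ee_v=\tanh(\epsilon'/2)$. The three privacy levels add up to $\epsilon$, so the protocol is $\epsilon$-camp-private by the proof of Theorem 3.3.

Let $\hat c\in\{\pm1\}^m$ maximize $\sum_vJ_v\hat c_{h(v)}\hat c_{h'(v)}$. Put $\hat s_v=\hat c_{h(v)}P_v$ for served agents and $\hat s_v=0$ for the others. Use the update (6) with $\rho_v=\tanh(\epsilon'/2)$, taking the vote over the $G_2$-neighbors of $i$.

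*Alignment.* Fix $\zeta\in(0,1/2)$. A set $A$ of leaders with $\zeta m\le|A|\le(1-\zeta)m$ separates a random pair with probability at least $\zeta$. By the Chernoff bound, $\hat c$ differs from $c$ exactly on $A$ with probability at most
$$\Big(1-\zeta\big(1-\sqrt{1-\rho_0^4}\,\big)\Big)^{(1-o(1))N}=e^{-\Omega(N)}.$$
Also, a given set of at most $\zeta m$ leaders contains $h(v)$ for more than $2\zeta N$ agents with probability $e^{-\Omega(N)}$. There are only $2^m=e^{o(N)}$ sets of leaders, and $\zeta$ is arbitrary. Hence, with high probability, there is a sign $\varsigma$ such that $\hat s_v=\varsigma s_ve_v$ for all but $o(N)$ agents.

*Votes.* Let $p'=1/(1+e^{\epsilon'})$. With high probability, $\hat s_v=\varsigma s_v$ for $n_+=(1-p'+o(1))N$ agents, and $\hat s_v=-\varsigma s_v$ for $n_-=(p'+o(1))N$ agents. The graph $G_2$ is independent of these sets. So, given them, the vote of agent $i$ is tied or differs from $\varsigma s_i$ with probability at most
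$$\exp\Big(p_2\big[n_+(e^{-\epsilon'/2}-1)+n_-(e^{\epsilon'/2}-1)+O(1)\big]\Big)\le N^{-(1-\eta)\lambda(1-\operatorname{sech}(\epsilon'/2))+o(1)}.$$
By (14) this is $o(1/N)$. Thus all $o_i$ equal $\varsigma s_i$ with high probability, and the common factor in (6) is then almost surely nonzero.

The joint law of $G$, $G_2$ and $(s_v\hat s_v)_v$ depends on neither $s$ nor $x(0)$. The failure probability given $G$ therefore has a bound, uniform in both, whose expectation tends to zero. Markov's inequality gives the claim. ∎

**Remark 3.3.** The threshold can be written as $\lambda(\sqrt{1-p}-\sqrt p)^2=1$. The same expression governs exact recovery from independently corrupted edge signs [21]. In that problem the noise is given. In Theorem 3.7 it is attached to agents, and the threshold is optimal over all ways of generating messages.

## IV. Examples

The following conclusions come directly from the theorems.

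**Standard networks.** On rings, grids and all other connected graphs of bounded degree, $\epsilon^\star=\Theta(\ln N)$. For fixed $\epsilon$, Theorem 3.5 shows that their success probability is exponentially small in $N$. On the hypercube, Lemma 2.1 gives $\log_2N\le\theta\le\log_2N+1$, so $\epsilon^\star=\Theta(1)$.

**Large degree and edge connectivity do not suffice.** Take $n$ hubs and $n$ disjoint cliques of size $n+1$. In each clique, join one gateway agent to all the hubs. The minimum degree and the edge connectivity both equal $n\sim\sqrt N$. Deleting the hubs and gateways leaves $n$ components of $G^2$. Hence $\theta\le2$ and $\epsilon^\star=\Theta(\ln N)$.

A trusted curator could instead report every $s_v$ once, at level $\epsilon$, in a single secret convention. By (1), local votes would then succeed with probability $1-1/N$ for some $\epsilon=O(N^{-1/4}\sqrt{\ln N})$. The toughness obstruction is therefore a cost of decentralization.

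**Cut vertices need not matter.** Arrange $n\ge4$ cliques of size $n$ in a chain, with consecutive cliques sharing one agent and all other pairs disjoint. Two consecutive cliques form a clique of $G^2$. If exactly $j$ cliques lie inside $S$, then $|S|\ge j(n-1)$ and $\operatorname{comp}(G^2-S)\le j+1$. Thus $\theta\ge(n-1)/2$ and $\epsilon^\star\to0$, although removing one agent can disconnect $G$.

**Random networks.** For $\lambda=2,5,25$, the thresholds in Theorem 3.7 are $2\ln(2+\sqrt3)\approx2.63$, $2\ln2\approx1.39$ and $2\ln(4/3)\approx0.58$.

## V. Conclusion

Growing the noise in the linear algorithm of [7] leaves the camps exposed. On networks with a public topology and no dominating agent, the minimum degree and the toughness of $G^2$ decide whether any protocol without shared keys can protect them at reliability $1-1/N$. They give the optimal privacy level up to universal constants when $\theta\le\ln N$, and they determine exactly when that level can vanish. On Erdős–Rényi graphs of logarithmic degree the threshold is sharp.

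When $\theta$ is much larger than $\ln N$, the exponents $1/2$ and $1/10$ in Theorem 3.6 do not match, and the exact rate at which $\epsilon^\star$ vanishes remains open. Approximate differential privacy, directed graphs and unknown topologies are also not covered.
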